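\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetAlgorithmName{Procedure}{Procedure}{List of Procedures}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\congest}{\textsf{CONGEST}}
\newcommand{\sssp}{\textsf{SSSP}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Simple Deterministic Almost-Tight Distributed Algorithm\\
for Approximate Shortest Paths in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following theorem of Henzinger,
Krinninger, and Nanongkai [STOC 2016]. In an undirected network with $n$ nodes,
hop diameter $D$, and polynomially bounded positive integer edge weights,
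$(1+o(1))$-approximate single-source shortest paths can be computed
deterministically in $n^{1/2+o(1)}+D^{1+o(1)}$ rounds of the broadcast
\congest{} model. We also obtain their dependence on the accuracy, an
approximate shortest-path tree, and their bounds for the congested clique and
for multipass streaming.

The algorithm is a single recursion: hit the $n^{o(1)}$ nearest nodes of every
node, solve the problem on the hitting set, and extend the solution by
Bellman--Ford. It needs no weight rounding, distance scales, ruling sets,
spanners, or continuous optimization. The only facts used without proof are
textbook communication over a breadth-first search tree and Chebyshev's bound
on primes.
\end{abstract}

\section{Introduction}

In the \congest{} model, the nodes of a weighted undirected network exchange
$O(\log n)$-bit messages with their neighbors in synchronous rounds. The
\emph{single-source shortest paths} problem (\sssp) asks each node to learn
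its distance from a given source. Bellman--Ford does this in $O(n)$ rounds.
Even a constant-factor approximation takes $\tilde\Omega(\sqrt n+D)$ rounds,
where $D$ is the hop diameter~\cite{Elk06,DHK12}.

Following randomized algorithms of Lenzen and Patt-Shamir~\cite{LP13} and
Nanongkai~\cite{Nan14}, Henzinger, Krinninger, and Nanongkai~\cite{HKN21}
matched this lower bound up to a factor $n^{o(1)}$ with a deterministic
$(1+o(1))$-approximation. Their proof has two separate parts. The first builds
an overlay network on $\tilde O(\sqrt n)$ nodes from weight rounding, source
detection, a classification of nodes into types, and ruling sets. The second
builds a hop set for the overlay from Thorup--Zwick clusters, in three nested
stages.

The later deterministic algorithms that we know of are faster, but they go
through continuous optimization. Becker et al.~\cite{BFKL21} reach
$\tilde O(\sqrt n+D)$ rounds by keeping the overlay of~\cite{HKN21} and
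replacing the hop set with a spanner, gradient descent for transshipment, and a
reduction from \sssp{} to transshipment. Rozho\v{n} et al.~\cite{RGH22} (see
also~\cite{GKZ25}) avoid the overlay, and use neighborhood covers,
$\ell_1$-oblivious routing, boosting, and flow rounding. Assadi, Hoppenworth,
and Sundaresan~\cite{AHS25} gave a simple sampling algorithm and derandomized
it, but for the streaming model, where the task of the overlay does not arise.

\subsection{Our Results}

We reprove the main theorem of~\cite{HKN21} by an elementary argument in which
one lemma about paths (Lemma~\ref{lem:reduction}) does the work of both the
overlay and the hop set. Throughout, graphs are undirected and the input has
integer weights between $1$ and $\poly(n)$. For every $0<\eps\le1$, our
deterministic algorithm computes $(1+\eps)$-approximate distances from the
source, and a tree realizing them, in
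\[
 (\sqrt n+D)\cdot 2^{O(\sqrt{\log n\,\log(\eps^{-1}\log n)})}
\]
rounds of the broadcast \congest{} model (Theorem~\ref{thm:main}). This is the
bound of~\cite{HKN21}, and for $\eps=1/\log n$ it is
$n^{1/2+o(1)}+D^{1+o(1)}$. The same procedure gives their results on the
weighted diameter, the congested clique, and streaming. Our contribution is the
simplicity of the proof; we do not match the faster running times
of~\cite{BFKL21,RGH22}.

\subsection{Overview of Techniques}

We work with a sequence of shrinking graphs whose edges are never written down.
All we need from such a graph is the ability to perform one Bellman--Ford step
on it.

\paragraph{Node Reduction}
Join every node by shortcuts to its $k=n^{o(1)}$ nearest nodes, and choose
about a $1/k$ fraction of the nodes as \emph{centers}, so that each node has a
shortcut to a center. On a shortest path with fewest edges, any two consecutive
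edges weigh at least as much as a shortcut from their starting point to a
center. The path can therefore visit a center every $h$ edges and become longer
by only a factor $1+O(1/h)$. So we may recurse on the centers, with $h$-hop
distances as edge weights. One fixed family of sets, the residue classes of the
IDs modulo small primes, lets us find both the nearest nodes and the centers.

\paragraph{Distributed Implementation}
A shortcut can be traversed in two ways. In the first half of the recursion we
walk along it, using $k$ steps. Each level then has about $k$ times fewer nodes
than the previous one, and its steps cost $hk$ times more. When $\sqrt n$ nodes
remain, a step costs $n^{1/2+o(1)}$ rounds. From then on we can afford to
announce all shortcuts to the whole network, and the cost grows only by a
factor of about $h$ per level. There are so few levels that all the factors $h$
multiply to $n^{o(1)}$.

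\subsection{Relation to Earlier Work}

Most of the ingredients are known. Shortcuts to the $k$ nearest nodes, analyzed
through shortest paths with fewest edges, appear in~\cite{SS99,Nan14}. Hitting
the lists of nearest nodes is a standard way to choose
centers~\cite{RTZ05,HKN21,CDKL19}. The idea that it suffices to have a center
near a light piece of a path is from~\cite{HKN21}. The closest relative of our
recursion is the hierarchy of subemulators of Andoni, Stein, and
Zhong~\cite{ASZ20}; see also the skeleton graphs of~\cite{BCC24,CQ26}. Those
graphs are built explicitly and lose a constant factor per level, whereas ours
are implicit and lose $1+O(1/h)$. Paying a factor $h$ in hops per level for
this accuracy parallels the analysis of Thorup--Zwick emulators as hop
sets~\cite{EN17,HP19}. Running Bellman--Ford on a virtual graph without
constructing it is an idea of Elkin~\cite{Elk17}, also used in~\cite{EN17}.
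Residue classes modulo primes are a familiar tool in group
testing~\cite{EGH07}, and our analysis of the greedy rule is that of
Chv\'atal~\cite{Chv79}. What we add is the observation that, in the form given
here, these ideas fit into one recursion that starts at the network itself and
proves the entire theorem.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:reduction} gives the algorithm and proves it correct,
independently of the model. Section~\ref{sec:distributed} counts rounds and
concludes with the main theorem. Section~\ref{sec:other} treats the other
models.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A graph $H$ on a node set $A$ is given by symmetric weights $w(u,v,H)$. For
$u\ne v$ the weight is a positive integer, or $\infty$ if there is no edge, and
$w(v,v,H)=0$. We write $d(u,v,H)$ for the distance, and $d^j(u,v,H)$ for the
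least weight of a $u$--$v$ path with at most $j$ edges. The graph $H^j$ on $A$
has weights $d^j(u,v,H)$. The union $H\cup F$ of two graphs on $A$ takes the
smaller weight for each pair, and $H[S]$ is the subgraph induced by $S$. We
write $\log$ for $\log_2$.

\subsection{\congest{} Model and Problem Formulation}

The network is a connected graph $G$ on a set $V$ of $n\ge4$ nodes, with edge
weights at most $W=\poly(n)$. Its diameter when weights are ignored is $D$. We
identify nodes with their IDs, which are distinct integers in $[0,2^\lambda)$
for some $\lambda=O(\log n)$. Initially a node knows its ID, its incident edges
and their weights, the parameter $\eps$, and whether it is the source~$s$. In a
round of the \emph{broadcast} \congest{} model, each node sends one
$O(\log n)$-bit message, the same to all its neighbors. To solve
\emph{$(1+\eps)$-approximate \sssp}, each node $v$ must output a value $y(v)$
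with $d(s,v,G)\le y(v)\le(1+\eps)d(s,v,G)$.

\subsection{Toolkit}

Suppose each node $v$ of $H$ holds a \emph{label} $x(v)\in[0,\infty]$. A
\emph{step on $H$} simultaneously replaces each $x(v)$ by
$\min_{u}\,(x(u)+w(u,v,H))$. Three rules follow from the definitions.
\begin{itemize}
\item[(R1)] A step on $H^j$ is the same as $j$ steps on $H$.
\item[(R2)] A step on $H\cup F$ gives the pointwise minimum of the results of a
step on $H$ and a step on~$F$.
\item[(R3)] A step on $H[S]$ is a step on $H$ in which the labels outside $S$
start at $\infty$ and are discarded afterwards.
\end{itemize}

We use the following standard facts~\cite{Pel00}. A breadth-first search tree
of $G$ can be built in $O(D)$ rounds. With it, all nodes can learn the sum or
maximum of one $O(\log n)$-bit integer per node in $O(D)$ rounds; we call the
former a \emph{global sum}. They can also all learn $M$ items of $O(\log n)$
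bits, initially held anywhere, in $O(M+D)$ rounds. These routines work in the
broadcast model, since a node either addresses its parent or sends the same
message to all its children. At the outset all nodes learn $n$, $\lambda$, $W$,
and the depth of the tree, which lies between $D/2$ and $D$. They can then stay
synchronized by allotting each subroutine its worst-case time.

\section{Deterministic Node Reduction}\label{sec:reduction}

Fix an integer $k>3+2\ln n$ and a positive multiple $h$ of $4$. In
Sections~\ref{sec:centers} and~\ref{sec:graph}, $H$ is a connected graph on a
set $A\subseteq V$ with $s\in A$ and $|A|>k$.

The \emph{list} $B(v)$ of a node $v\in A$ consists of the $k$ nodes nearest to
$v$ in $H$, including $v$, with ties broken in favor of smaller IDs. Since
weights are positive, a shortest path from $v$ to a node of $B(v)$ stays inside
$B(v)$. Hence
\begin{equation}\label{eq:near}
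 d^k(u,v,H)=d(u,v,H)\qquad\text{for all }u\in B(v).
\end{equation}

\subsection{Computing Lists and Centers}\label{sec:centers}

For each of the first $2k\lambda$ primes $p$ and each $0\le r<p$, call
$\{u\in A: u\equiv r \pmod p\}$ a \emph{class}. Classes are named, and counted,
by their pairs $(p,r)$. The $j$th prime is $O(j\log j)$ by Chebyshev's bound,
so the number of classes is $q=O((k\lambda)^3)$. Every node lies in exactly
$2k\lambda$ classes. Moreover,
\begin{equation}\label{eq:isolate}
 \text{for each $u\in B(v)$, at least $k\lambda$ classes $C$ satisfy }
 C\cap B(v)=\{u\}.
\end{equation}
Indeed, the class of $u$ modulo $p$ has this property unless $p$ divides
$\prod_{u'\in B(v)\setminus\{u\}}|u-u'|$. This positive integer is less than
$2^{k\lambda}$, so it has fewer than $k\lambda$ prime factors.

\begin{lemma}\label{lem:lists}
With $qk$ steps on $H$, every $v\in A$ can learn $B(v)$ and the distances
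$d(u,v,H)$ for all $u\in B(v)$.
\end{lemma}

\begin{proof}
For each class $C$ in turn, label each $u\in C$ with $u/2^\lambda$, label the
other nodes with $\infty$, and perform $k$ steps. Node $v$ obtains the minimum
over $u\in C$ of the \emph{key} $d^k(u,v,H)+u/2^\lambda$. A finite key reveals
$d^k(u,v,H)$ through its integer part and $u$ through its fractional part.
Since $d^k\ge d$, with equality on $B(v)$ by~\eqref{eq:near}, the members of
$B(v)$ have the $k$ smallest keys in $A$. By~\eqref{eq:isolate}, each of them
attains the minimum in some class. So $v$ keeps the $k$ smallest distinct keys
that it obtains.
\end{proof}

\begin{lemma}\label{lem:centers}
Once every $v\in A$ knows $B(v)$, $O(q^2)$ global sums suffice to find a set
$S\subseteq A$ of \emph{centers} that contains $s$, meets every list, and has
size $|S|\le(3+2\ln n)|A|/k$. Each node learns whether it is in $S$.
\end{lemma}

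\begin{proof}
Start with $S=\{s\}$. Call $v\in A$ \emph{uncovered} if $B(v)\cap S=\emptyset$,
and let $g(C)$ be the number of uncovered nodes whose lists meet the class $C$.
While some node is uncovered, add to $S$ a class with $g(C)>0$ that minimizes
$|C|/g(C)$, breaking ties by name. The numbers $|C|$ and $g(C)$ are global
sums. From the name of the chosen class, each node can tell whether it joins
$S$ and whether it becomes covered. No class is chosen twice, so $O(q^2)$ sums
suffice.

Suppose $j$ nodes are uncovered. Every list meets at least $k^2\lambda$ classes
by~\eqref{eq:isolate}, so $\sum_C g(C)\ge jk^2\lambda$, while
$\sum_C|C|=2k\lambda|A|$. The chosen class thus satisfies
\[
 |C|\le\frac{2|A|}{k}\cdot\frac{g(C)}{j}
 \le\frac{2|A|}{k}\left(\frac1j+\frac1{j-1}+\dots+\frac1{j-g(C)+1}\right),
\]
and it leaves $j-g(C)$ nodes uncovered. Summing over all iterations gives
$|S|\le1+2(1+\ln n)|A|/k$. Finally, $1\le|A|/k$.
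\end{proof}

\subsection{The Graph on the Centers}\label{sec:graph}

Let $F$ be the graph on $A$ that joins each $v$ to each
$u\in B(v)\setminus\{v\}$ by an edge of weight $d(u,v,H)$. Let $K$ be either
$H^k$ or $H\cup F$; the choice will matter only for the running time.
By~\eqref{eq:near}, both choices satisfy
\begin{align}
 d^k(u,v,H)\le w(u,v,K)&\le w(u,v,H)&&\text{for all }u,v\in A,
   \label{eq:sandwich}\\
 w(u,v,K)&=d(u,v,H)&&\text{for all }u\in B(v).\label{eq:shortcut}
\end{align}
By~\eqref{eq:sandwich}, $K$ and $H$ have the same distances. We will recurse on
\[
 H'=K^h[S],
\]
the graph on the centers whose weights are the $h$-hop distances in $K$.

\begin{lemma}\label{lem:reduction}
For every $v\in A$ there is a center $a\in S$ such that
\[
 d(s,a,H')+d^h(a,v,K)\le(1+8/h)\,d(s,v,H).
\]
In particular, taking $v\in S$ shows that $H'$ is connected.
\end{lemma}

\begin{proof}
Among the shortest $s$--$v$ paths in $K$, let $v_0,\dots,v_m$ have the fewest
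edges. Then $v_{j+2}\notin B(v_j)$ for all $j\le m-2$, as otherwise
\eqref{eq:shortcut} would let us replace two edges by one. Pick
$c_j\in S\cap B(v_j)$. Since $c_j$ is in this list and $v_{j+2}$ is not,
\[
 w(v_j,c_j,K)=d(v_j,c_j,H)\le d(v_j,v_{j+2},H)
 =w(v_j,v_{j+1},K)+w(v_{j+1},v_{j+2},K).
\]

Starting from $s$, divide the path into \emph{blocks} of $h/2$ edges, followed
by a remainder of fewer than $h/2$ edges. Divide each block into $h/4$ pairs of
consecutive edges. If the lightest pair of a block starts at $v_j$, insert the
detour $v_j,c_j,v_j$ there (it has no edges if $c_j=v_j$). The detour weighs at
most twice as much as the pair, and hence at most $8/h$ times as much as the
block. We obtain an $s$--$v$ walk of weight at most $(1+8/h)\,d(s,v,H)$.

Cut this walk at the center $c_j$ of each detour. A piece between two
consecutive cuts has at most $h-2$ path edges and two detour edges. The first
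and last pieces have at most $h-1$ path edges and one detour edge. So every
piece has at most $h$ edges. Each piece but the last has both ends in $S$, and
therefore weighs at least the weight of this pair in $H'$. Let $a$ be the node
at which the last piece starts; if there are no blocks, then $a=s$. The pieces
before $a$ weigh at least $d(s,a,H')$ in total, and the last piece weighs at
least $d^h(a,v,K)$.
\end{proof}

\subsection{Computing the Distance Estimates}

Procedure~\ref{alg:estimate} is the whole algorithm. It terminates because
$|S|<|A|$ in every recursive call.

\begin{algorithm}[ht]
\caption{\textsc{Estimate}$(H)$}\label{alg:estimate}
\KwIn{A connected graph $H$ on a set $A$ with $s\in A\subseteq V$, accessed
only through steps}
\KwOut{A label $y(v)$ for every $v\in A$}
\eIf{$|A|\le k$}{
  $S\gets\{s\}$ and $x(s)\gets0$\;
}{
  Compute the lists and the centers $S$
  (Lemmas~\ref{lem:lists} and~\ref{lem:centers})\;
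  Let $K$ be $H^k$ or $H\cup F$\;
  $x\gets\textsc{Estimate}(K^h[S])$\;
}
$x(v)\gets\infty$ for all $v\in A\setminus S$\;
\KwRet{the labels $y$ obtained from $x$ by $hk$ steps on $H$}\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
Suppose \textsc{Estimate}$(H)$ leads to $r$ recursive calls, with any choices
of $K$. Then $y(s)=0$, and every $v\in A\setminus\{s\}$ satisfies the
following.
\begin{itemize}
\item[(a)] $y(v)\le(1+8/h)^r\,d(s,v,H)$.
\item[(b)] There is a node $u\ne v$, a \emph{parent} of $v$, with
$y(u)+w(u,v,H)\le y(v)$.
\end{itemize}
Any choice of parents forms a tree rooted at $s$ in which the path to $v$
weighs at most $y(v)$. In particular, $y(v)\ge d(s,v,H)$.
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$, then $|A|\le k$ and $y(v)=d(s,v,H)$, so the
claims hold. Let $r\ge1$. By (R1) and~\eqref{eq:sandwich},
\begin{equation}\label{eq:output}
 y(v)=\min_{a\in S}\bigl(x(a)+d^{hk}(a,v,H)\bigr)
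 \qquad\text{and}\qquad d^{hk}(a,v,H)\le d^h(a,v,K).
\end{equation}
Thus $y(s)=0$. For the center $a$ of Lemma~\ref{lem:reduction}, induction gives
\[
 y(v)\le(1+8/h)^{r-1}d(s,a,H')+d^h(a,v,K)\le(1+8/h)^r\,d(s,v,H),
\]
which is (a).

For (b), we first check that the minimum in~\eqref{eq:output} is attained by
some $a\ne v$. This is clear if $v\notin S$. If $v\in S$, then a parent $a$ of
$v$ in $H'$ satisfies $x(a)+d^{hk}(a,v,H)\le x(a)+w(a,v,H')\le x(v)$, so it is
at least as good as $v$. Now take a minimizer $a\neq v$, and let $u$ precede
$v$ on a path realizing $d^{hk}(a,v,H)$. The part of this path from $a$ to $u$
shows that $y(u)\le y(v)-w(u,v,H)$.

Finally, labels are finite and strictly decrease from a node to its parent.
Following parents from $v$ therefore ends at $s$, and summing (b) bounds the
weight of this path by $y(v)$.
\end{proof}

\section{Distributed Implementation on Arbitrary Networks}
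\label{sec:distributed}

We run \textsc{Estimate}$(G)$. Let $H_0=G,H_1,H_2,\dots$ be the graphs in the
recursion, and let $A_i$, $F_i$, and $K_i$ be the objects $A$, $F$, and $K$ at
level $i$. A node stores the levels it belongs to and, for each of them, its
list with the distances.

\subsection{Choosing the Parameters}\label{sec:parameters}

Put $\mu=\log(\eps^{-1}\log n)$ and $Q=2^{\sqrt{\mu\log n}}$. We aim for
$(\sqrt n+D)\,Q^{O(1)}$ rounds. If $\eps<1/n$, then $Q\ge n$, and $n$ steps on
$G$ give exact distances within this bound. So assume $1/n\le\eps\le1$, which
gives $1\le\mu\le2\log n$. Set
\[
 \ell=\Bigl\lceil\sqrt{(\log n)/\mu}\,\Bigr\rceil,\qquad
 k=\bigl\lceil(3+2\ln n)\,n^{1/(2\ell)}\bigr\rceil,\qquad
 h=32\,\ell\,\lceil1/\eps\rceil .
\]
Since $\sqrt{(\log n)/\mu}\le\ell\le2\sqrt{(\log n)/\mu}$, we have
$n^{1/\ell}\le Q$ and $(\eps^{-1}\log n)^\ell\le Q^2$. Consequently,
\begin{equation}\label{eq:sizes}
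 \ell,\;k,\;q,\;h^\ell\le Q^{O(1)}\qquad\text{and}\qquad
 k^\ell\le\sqrt n\;Q^{O(1)}.
\end{equation}
Lemma~\ref{lem:centers} gives $|A_i|\le n^{1-i/(2\ell)}$. So there are at most
$2\ell$ recursive calls, and the approximation factor in
Lemma~\ref{lem:correct} is at most $(1+8/h)^{2\ell}\le e^{\eps/2}\le1+\eps$.

Every label fits into $O(1)$ messages. Indeed, by~\eqref{eq:near} and
induction, edges of $H_i$ weigh at most $(hk)^iW$, and edges of $F_i$ and $K_i$
at most $k(hk)^iW$. A finite label is a multiple of $2^{-\lambda}$ that arises
from a value below $1$ by at most $hk$ steps on each $H_i$. Hence it is at most
$1+\sum_{i=0}^{2\ell}(hk)^{i+1}W$, also in the middle of a step carried out
through (R1)--(R3). By~\eqref{eq:sizes} and $Q\le n^2$, this is at most
$W\poly(n)$.

\subsection{Simulating a Step}

We choose
\[
 K_i=H_i^k\quad\text{for }i<\ell,\qquad\qquad
 K_i=H_i\cup F_i\quad\text{for }i\ge\ell .
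\]

\begin{lemma}\label{lem:step}
Once the lists and centers of levels $0,\dots,i-1$ have been computed, a step
on $H_i$ can be performed in $(\sqrt n+D)\,Q^{O(1)}$ rounds.
\end{lemma}

\begin{proof}
Let $T_i$ be the number of rounds for a step on $H_i$. For a step on $G$, each
node sends its label to its neighbors, so $T_0=O(1)$. By (R1) and (R3), a step
on $H_{i+1}=K_i^h[A_{i+1}]$ consists of $h$ steps on $K_i$.

If $i<\ell$, a step on $K_i$ consists of $k$ steps on $H_i$, and so
\[
 T_{i+1}\le hk\,T_i .
\]
If $i\ge\ell$, then $|A_i|\le\sqrt n$. For a step on $F_i$, each $v\in A_i$
announces its label and its list, with the distances, to the whole network.
These are $O(k\sqrt n)$ items, each tagged with its sender, and they determine
the result of the step. By (R2),
\[
 T_{i+1}\le h\bigl(T_i+O(k\sqrt n+D)\bigr).
\]
Hence $T_i=O\bigl(h^{2\ell}(k^\ell+k\sqrt n+D)\bigr)$ at every level
$i\le2\ell$, and~\eqref{eq:sizes} finishes the proof.
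\end{proof}

\subsection{Final Steps}

At level $i$, Procedure~\ref{alg:estimate} performs at most $(q+h)k$ steps on
$H_i$ and $O(q^2)$ global sums, one of which finds $|A_i|$. By
Lemma~\ref{lem:step} and~\eqref{eq:sizes}, all levels together take
$(\sqrt n+D)\,Q^{O(1)}$ rounds. At the end, neighbors exchange their labels and
each node other than $s$ picks a parent as in Lemma~\ref{lem:correct}(b).

For $\eps=1/\log n$, the factor $Q^{O(1)}$ is $n^\eta$ with
$\eta=O(\sqrt{\log\log n/\log n})$. Distinguishing $D\le\sqrt n$ from
$D>\sqrt n$ gives $(\sqrt n+D)\,n^\eta\le2n^{1/2+\eta}+2D^{1+2\eta}$. This
proves the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected network with polynomially bounded positive
integer edge weights, and let $0<\eps\le1$. A deterministic broadcast
\congest{} algorithm solves $(1+\eps)$-approximate \sssp{} on $G$, and finds a
$(1+\eps)$-approximate shortest-path tree, in
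\[
 (\sqrt n+D)\cdot2^{O(\sqrt{\log n\,\log(\eps^{-1}\log n)})}
\]
rounds. In particular, a $(1+o(1))$-approximation takes
$n^{1/2+o(1)}+D^{1+o(1)}$ rounds.
\end{theorem}

By the triangle inequality, $2\max_v y(v)$ is a $(2+2\eps)$-approximation of
the weighted diameter; it takes $O(D)$ more rounds to compute. Also, $W$
entered the analysis only through the length of a label. For arbitrary $W$, the
running time thus grows by a factor $O(1+\log W/\log n)$.

\section{Algorithms in Other Settings}\label{sec:other}

In the two models below we keep the parameters of Section~\ref{sec:parameters}
and take $K_i=H_i\cup F_i$ at every level. By (R1)--(R3), a step on $H_i$
unfolds into $O(h^i)$ steps on $G,F_0,\dots,F_{i-1}$. The whole algorithm then
consists of $Q^{O(1)}$ such steps and global sums. The input need not be
connected here: we join $s$ to each of its non-neighbors by an edge of weight
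$3nW$, and report estimates of at least $3nW$ as $\infty$.

\subsection{Congested Clique}

In the broadcast congested clique, a message reaches all nodes, whether or not
they are adjacent to the sender in $G$. A step on $G$ or a global sum takes
$O(1)$ rounds. A step on $F_i$ takes $O(k)$ rounds, in which every node of
$A_i$ announces its label and its list.

\begin{theorem}
On undirected graphs with polynomially bounded positive integer weights, and
for $0<\eps\le1$, $(1+\eps)$-approximate \sssp{} can be solved
deterministically in $Q^{O(1)}$ rounds of the broadcast congested clique. For
$\eps=1/\log n$ this is $n^{o(1)}$.
\end{theorem}

\subsection{Streaming Algorithm}

A multipass streaming algorithm reads the edges of $G$, in arbitrary order,
once per pass. We keep the node sets, lists, and labels of all levels in
memory, which takes $O(\ell kn)$ words. A step on $G$ takes one pass. Global
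sums and steps on $F_i$ need no access to the stream.

\begin{theorem}
On undirected graphs with polynomially bounded positive integer weights, and
for $0<\eps\le1$, $(1+\eps)$-approximate \sssp{} can be solved
deterministically with $Q^{O(1)}$ passes and $n\,Q^{O(1)}$ space. For
$\eps=1/\log n$ this is $n^{o(1)}$ passes and $n^{1+o(1)}$ space.
\end{theorem}

\section{Conclusion and Open Problems}

The shortest-path bounds of~\cite{HKN21} follow from repeating one node
reduction, implemented with Bellman--Ford steps and a greedy choice among
residue classes. The factor $n^{o(1)}$ comes from balancing the list size,
about $n^{1/(2\ell)}$, against the hop growth $h^{2\ell}$, and no choice of
$\ell$ makes both polylogarithmic. It would be interesting to find an equally
elementary proof of the deterministic $\tilde O(\sqrt n+D)$ bound
of~\cite{BFKL21,RGH22}. A second question is whether
Lemma~\ref{lem:reduction} has a useful analogue in directed graphs, where a
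detour to a center need not have a cheap way back.

\end{document}
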